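# Reasoning about Cardinal Directions between Convex Objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Cardinal Direction Calculus (CDC), consistency of a complete network of basic constraints can be checked in cubic time, whether regions are connected, simple, or possibly disconnected. This paper asks what happens when regions are convex or have a prescribed convex shape. Over convex regions, we prove that the problem is complete for the existential theory of the reals ($\exists\mathbb R$) and that integer solutions may need doubly exponential coordinates. If regions may omit only specified corners of their bounding rectangles, the problem is $\exists\mathbb R$-complete when two opposite corners are specified, and is solvable in cubic time otherwise. We then classify the copies of an arbitrary fixed semialgebraic convex region $K$. If the axes may be scaled independently, the problem is $\exists\mathbb R$-complete unless $K$ is an axis-parallel rectangle. Over homothetic copies, it is in P if $K$ is a polygon with at most one oblique edge facing each corner, NP-complete for every other polygon, and $\exists\mathbb R$-complete if $K$ is not a polygon.

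# 1 Introduction

Qualitative spatial reasoning describes a scene by relations between its objects rather than by coordinates. For directions between extended objects, a standard model is the Cardinal Direction Calculus (CDC) of Goyal and Egenhofer [6]. The bounding rectangle of a reference object divides the plane into nine tiles, and a basic relation lists the tiles that the primary object enters.

The main reasoning task is consistency checking. Given a complete network

$$\mathcal N=\{v_i\,\delta_{ij}\,v_j\}_{1\le i\ne j\le n}\qquad(\text{each }\delta_{ij}\text{ a basic CDC relation}),\tag{1}$$

we must decide whether some $n$ regions satisfy all the constraints. Zhang, Liu, Li and Ying [17] solved this problem for connected regions in cubic time, by constructing a canonical solution on a grid of side less than $2n$. They also showed that this solution can be turned into one that uses only simple regions. So the calculus cannot detect whether holes are allowed.

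Which assumptions on shape can it detect? Objects are often modelled by convex hulls, ellipses, disks, or scaled copies of a template. Such an assumption might seem harmless, because the network essentially fixes the order of the sides of all bounding rectangles, and each region sees the others only through these rectangles.

This paper shows that the shape is decisive. Our results are summarized below. All of them concern complete basic networks, and $K$ is a fixed semialgebraic convex region.

| Regions | Case | Complexity |
|---|---|---|
| Convex, omitting only bounding-rectangle corners from a set $C$ (Theorems 1, 2) | $C$ has no two opposite corners | $O(n^3)$ |
| | otherwise, e.g. all convex regions | $\exists\mathbb R$-complete |
| Copies of $K$, axes scaled independently (Theorem 4) | $K$ is an axis-parallel rectangle | $O(n^3)$ |
| | otherwise | $\exists\mathbb R$-complete |
| Homothetic copies of $K$ (Theorem 5) | polygon with at most one oblique edge per corner | P |
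| | any other polygon | NP-complete |
| | not a polygon | $\exists\mathbb R$-complete |

For instance, reasoning with regular polygons that stand on a side is tractable for hexagons and octagons but NP-complete for heptagons. With disks it is $\exists\mathbb R$-complete. We also show that the small grid of [17] has no convex counterpart: integer coordinates of size $2^{2^{\Omega(n^{1/3})}}$ may be needed (Theorem 3).

Several related problems have been studied. Possibly disconnected regions were treated in [16, 17] and rectangles in [12], and complete basic networks are tractable in both cases. The known hardness results for CDC use disjunctions [17], unspecified constraints [8], or additional topological constraints [3]. To our knowledge, ours are the first that use none of these. For the topological calculus RCC8, Davis, Gotts and Cohn [4] proved that convexity leads to $\exists\mathbb R$-completeness; see also [13, 14]. For intersection graphs, recognition is in NP for homothetic polygons [11] and $\exists\mathbb R$-complete for unit disks [7]. In those problems the exact shapes of both objects enter a relation. As is usual, our $\exists\mathbb R$-hardness proofs start from the theorem of Mnëv [10] and Shor [15]. Their main difficulty is that all relations in (1) must be written down without knowing a solution.

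The paper is organized as follows. Section 2 fixes notation. Section 3 converts canonical solutions into convex ones when no opposite corners may be omitted. Section 4 develops a way of specifying complete networks. Sections 5, 6 and 7 apply it to convex regions, stretched copies, and homothetic copies. Section 8 concludes.

# 2 Cardinal Directions and Convex Regions: Basic Notions

## 2.1 Direction Relations

A *region* is a nonempty bounded regular closed subset of the plane. It is *connected* if its interior is connected. The minimum bounding rectangle (mbr) of a region $b$ is

$$\mathcal M(b)=[x^-(b),x^+(b)]\times[y^-(b),y^+(b)].$$

The lines through its sides bound nine closed *tiles* $\chi(b)$, in three rows and three columns, where $\chi\in\{NW,N,NE,W,O,E,SW,S,SE\}$. A region $a$ *hits* a tile $T$ if $a^\circ\cap T\neq\varnothing$, or equivalently $a\cap T^\circ\ne\varnothing$. Otherwise it *misses* $T$. We write $\mathsf{dir}(a,b)$ for the set of names of the tiles of $b$ hit by $a$. The sets that arise from connected regions are the *basic relations*.

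A *network* always has the form (1). A *solution* is a tuple of regions with $\mathsf{dir}(a_i,a_j)=\delta_{ij}$ for all $i\neq j$. For a class $\mathcal K$ of regions, $\mathrm{CDC}(\mathcal K)$ is the problem of deciding whether a network has a solution in $\mathcal K$.

**Proposition 1** ([17, Lemmas 5–7, Theorem 3, Section 5]).

(a) *For connected regions $a,b$, the pair $(\mathsf{dir}(a,b),\mathsf{dir}(b,a))$ determines the order of $x^\pm(a),x^\pm(b)$, with one exception: when one $x$-projection lies before the other, it does not determine whether they touch. The same holds for $y$.*

(b) *Consistency over connected regions can be decided in $O(n^3)$ time. A consistent network has a solution by connected regions that are unions of pixels (unit squares of the integer grid) in $[0,2n-1]^2$.*

## 2.2 Classes of Convex Regions

We name the corners of a rectangle $NW,NE,SW,SE$. Rectangles are always axis-parallel.

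**Definition 1** (cut corners). A convex region *cuts* a corner if it does not contain that corner of its mbr. For a set $C$ of corners, $\mathrm{Conv}(C)$ is the class of convex regions that cut no corner outside $C$.

Thus $\mathrm{Conv}(\varnothing)$ is the class of rectangles, and the set of all four corners gives all convex regions.

**Definition 2** (copies). A *stretching* is a map $(x,y)\mapsto(\lambda x+u,\mu y+v)$ with $\lambda,\mu>0$. It is a *homothety* if $\lambda=\mu$. We write $\mathrm{Str}(K)$, $\mathrm{Hom}(K)$ and $\mathrm{Sim}(K)$ for the classes of images of $K$ under stretchings, homotheties and similarities.

Stretchings preserve all direction relations. Reflections in the axes and in the line $y=x$ only permute the tile names. We use these symmetries freely.

**Definition 3** (slopes). A number $\sigma>0$ is an *$NW$-slope* of a convex region $K$ if $K$ lies below a line of slope $\sigma$ that is the only supporting line at some boundary point of $K$. Slopes at the other corners are defined by reflection. In particular, an *$SE$-slope* is positive and has $K$ above the line.

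For a polygon, the slopes at a corner are those of the oblique edges facing it.

A vector $\nu\ne0$ *separates* $a$ from $T$ if $\langle\nu,p\rangle\le\langle\nu,q\rangle$ for all $p\in a$ and $q\in T$. A convex region misses a tile if and only if some vector separates it from that tile.

**Definition 4** (notch, quadrant). A tile name $\chi\notin\delta$ is a *notch* of $\delta$ if both its row and its column contain a member of $\delta$. The *$NW$-quadrant* of $\chi$ consists of the tile names that are neither in a lower row nor in a column further right. The other quadrants are defined likewise.

**Lemma 1.** *Let $a$ be convex and let $\chi$ be a notch of $\delta=\mathsf{dir}(a,b)$. Suppose $\delta$ has a member to the right of $\chi$ in its row and a member below $\chi$ in its column. Then every $\nu$ separating $a$ from $\chi(b)$ has $\nu_x<0<\nu_y$. Moreover, $a$ cuts $NW$, and the $NW$-quadrant of $\chi$ is disjoint from $\delta$. The three reflected statements also hold.*

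*Proof.* Take $p,p'\in a$ in the interiors of the two tiles mentioned, in that order. The point $q=(p'_x,p_y)$ lies in $\chi(b)^\circ\cap\mathcal M(a)$, so $\langle\nu,q\rangle>\max_a\langle\nu,\cdot\rangle$. As $q$ is due west of $p$ and due north of $p'$, we get $\nu_x<0<\nu_y$.

The $NW$ corner therefore maximizes $\langle\nu,\cdot\rangle$ on $\mathcal M(a)$, and so is not in $a$. Finally, moving west or north increases $\langle\nu,\cdot\rangle$, so $\nu$ separates $a$ from every tile of the quadrant. □

## 2.3 The Existential Theory of the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of reals. It contains NP; see [9]. A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with integer coefficients. By Tarski's quantifier elimination, every set that is first-order definable without parameters is semialgebraic.

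**Lemma 2.** *$\mathrm{CDC}(\mathcal K)$ is in $\exists\mathbb R$ if $\mathcal K=\mathrm{Conv}(C)$, or if $\mathcal K$ is $\mathrm{Str}(K)$, $\mathrm{Hom}(K)$ or $\mathrm{Sim}(K)$ for a semialgebraic region $K$.*

*Proof.* A copy of $K$ is given by boundedly many real parameters. Each basic relation between two copies is first-order definable in these parameters, and hence is expressed by a fixed quantifier-free formula.

Now consider a solution in $\mathrm{Conv}(C)$. In each $a_i$ choose a set $S_i$ consisting of a point on each side of $\mathcal M(a_i)$, three non-collinear points, the corners outside $C$, and a point in the interior of each tile hit by $a_i$. Replacing every $a_i$ by the convex hull of $S_i$ changes no mbr and no relation.

So a solution exists if and only if there are rectangles $m_i$, such sets $S_i\subseteq m_i$ of size $O(n)$, and, for each $\chi\notin\delta_{ij}$, a vector separating $S_i$ from $\chi(m_j)$. These are polynomially many fixed first-order conditions, each on boundedly many reals. □

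**Definition 5** (chain system). A *chain system* on points $p_1,\dots,p_m$ is a list of conditions, each saying for some $i<j<k$ that $p_j$ is strictly above, or strictly below, the line $p_ip_k$. A solution consists of points $p_i=(x_i,y_i)$ that satisfy the conditions and have $x_1<\dots<x_m$.

**Lemma 3.** *Solvability of chain systems is $\exists\mathbb R$-hard. For every nonempty open interval $J$, a solvable system has a solution in which all lines $p_ip_j$ have slope in $J$.*

*Proof.* The following problem, *simple stretchability*, is $\exists\mathbb R$-hard [10, 15]; we use the formulation in [9, Section 4]. For each $i\le m$ we are given an ordering of the other indices. We ask for lines $\ell_1,\dots,\ell_m$ of decreasing slopes such that each $\ell_i$ crosses the others at distinct points, from left to right in the given order.

Write $\ell_i$ as the graph of $t\mapsto y_i-x_it$, so that $x_1<\dots<x_m$. Then $\ell_i$ and $\ell_j$ cross at $t=\operatorname{slope}(p_ip_j)$. Each requirement thus compares $\operatorname{slope}(p_ip_j)$ with $\operatorname{slope}(p_ip_k)$, and this is a chain condition on the three points.

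For the second claim, apply $(x,y)\mapsto(x,\sigma x+\varepsilon y)$ with $\sigma\in J$ and small $\varepsilon>0$. □

For an increasing triple $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, set

$$\rho(\alpha)=\frac{\alpha_2-\alpha_1}{\alpha_3-\alpha_1}.$$

This ratio is strictly decreasing in $\alpha_1$ and in $\alpha_3$.

**Definition 6** (ratio system). A *ratio system* has two strictly increasing sequences of real unknowns and a list of conditions $\rho(\alpha)<\rho(\beta)$. In each condition, $\alpha$ is an increasing triple from one of the sequences and $\beta$ is an increasing triple from the other.

By Lemma 3 we may require $y_1<\dots<y_m$ in a chain system. Then $p_j$ is above $p_ip_k$ exactly when $\rho(x_i,x_j,x_k)<\rho(y_i,y_j,y_k)$, and below it exactly when the reverse inequality holds. This gives

**Corollary 1.** *Solvability of ratio systems is $\exists\mathbb R$-hard.*

# 3 From Canonical Solutions to Convex Solutions

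This section shows that, in the absence of opposite corners, convexity can be checked one constraint at a time.

**Definition 7** (admissible relation). A basic relation $\delta$ is *$C$-admissible* if, for every notch $\chi$, there is $\gamma\in C$ such that the $\gamma$-quadrant of $\chi$ is disjoint from $\delta$.

The proof distorts one axis exponentially, so that staircases behave like convex sets. The same idea underlies the stretched grids of Bukh, Matoušek and Nivasch [2].

**Lemma 4.** *Suppose $C$ contains no two opposite corners. A network has a solution in $\mathrm{Conv}(C)$ if and only if it has a solution by connected regions and all its relations are $C$-admissible.*

*Proof.* Necessity follows from Lemma 1. For sufficiency, we may assume by symmetry that $C\subseteq\{NW,NE\}$. Let $c_1,\dots,c_n$ be a solution as in Proposition 1(b). Let $S_i$ consist of

- the centres of the pixels of $c_i$;
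- the midpoint of the top edge of one highest pixel of $c_i$;
- the corners of $\mathcal M(c_i)$ outside $C$, which include both bottom corners.

Set

$$\Phi(x,y)=\bigl(x,\,-(4n)^{-2y}\bigr),\qquad a_i=\operatorname{conv}\Phi(S_i).$$

The map $\Phi$ is increasing in each coordinate. Hence $\mathcal M(a_i)=\Phi(\mathcal M(c_i))$ and $a_i\in\mathrm{Conv}(C)$. We check that $\mathsf{dir}(a_i,a_j)=\delta_{ij}$.

If $\chi\in\delta_{ij}$, then $\chi(c_j)^\circ$ contains a pixel centre of $c_i$, so $a_i$ hits $\chi(a_j)$. If the row or column of $\chi$ has no member of $\delta_{ij}$, then $\mathcal M(c_i)$ misses that whole row or column, because $c_i$ is connected. So $a_i$ misses $\chi(a_j)$.

It remains to treat a notch $\chi$. By reflection, assume that its corner in Definition 7 is $NW\in C$. The members of $\delta_{ij}$ in the row of $\chi$ are then to its right, and those in its column are below it. So the tiles of $c_j$ in the $NW$-quadrant of $\chi$ form a set $\{x\le X,\ y\ge Y\}$, where $X,Y\in[0,2n-1]$ are integers and

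$$x^+(c_i)\ge X+1,\qquad y^+(c_i)\ge Y+1,\qquad y^-(c_i)\le Y-1 .$$

This set contains no pixel of $c_i$. In particular, the highest pixels of $c_i$ lie to its right. It follows that every point of $S_i$ satisfies $x\ge X+\frac12$ or $y\le Y-\frac12$.

Put $\eta=(4n)^{-2Y}$ and $F(x,y)=y+\eta-2\eta(x-X)$. Then $F\ge0$ on $\{x\le X,\ y\ge-\eta\}$, which contains $\chi(a_j)$. Let $(x,y)\in S_i$. If $x\ge X+\frac12$, then $F(\Phi(x,y))<\eta-\eta=0$. If $y\le Y-\frac12$, then

$$F(\Phi(x,y))\le-4n\eta+\eta+2\eta X<0 .$$

So $F<0$ on $a_i$, and $a_i$ misses $\chi(a_j)$. □

Admissibility can be tested in constant time per constraint. With Proposition 1(b), we obtain

**Theorem 1.** *If $C$ contains no two opposite corners, then $\mathrm{CDC}(\mathrm{Conv}(C))$ can be decided in $O(n^3)$ time. Every network that is consistent over this class has a solution in it by polygons whose vertices have integer coordinates of $O(n\log n)$ bits.*

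For the second statement, multiply the coordinates in the proof by $(4n)^{4n}$.

# 4 Layouts

Our reductions must specify a relation for every pair of variables. We arrange that almost all pairs have disjoint mbrs, so that their relations depend only on the order of the sides.

## 4.1 From Layouts to Networks

We use three special relations. The relation $\mathsf{IN}$ consists of all nine tiles, and

$$\mathsf{OUT}=\{NE,E,SE,S,SW\},\qquad \mathsf{OUT}^*=\{SW,W,NW,N,NE\}.$$

**Definition 8** (layout). A *layout* has a finite set of variables and two strict linear orders. The *$x$-order* is on the symbols $x^-(v)<x^+(v)$ of all variables $v$, together with extra symbols called *$x$-marks*. The *$y$-order* is defined likewise.

Two variables are *apart* if, in at least one order, both symbols of one precede both symbols of the other. Every pair that is not apart must be a *test* $(A,q)$. This means that the symbols of $q$ lie between those of $A$ in both orders, and that the pair is labelled $\mathsf{IN}$, $\mathsf{OUT}$ or $\mathsf{OUT}^*$. We call $q$ a *probe*.

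**Definition 9** (realization). A *realization* in $\mathcal K$ assigns regions of $\mathcal K$ to the variables and reals to the marks, so that both orders hold and $\mathsf{dir}(A,q)$ is the label of each test $(A,q)$. A *weak realization* is the same, except that inequalities involving no mark need only hold with $\le$.

**Lemma 5.** *From a layout $L$ one can compute in polynomial time a network $\mathcal N(L)$, with one variable for each variable or mark of $L$, such that the following hold for every nonempty class $\mathcal K$ of convex regions closed under homotheties.*

(a) *If $L$ has a realization in $\mathcal K$, then $\mathcal N(L)$ has a solution in $\mathcal K$.*

(b) *Every solution in $\mathcal K$ gives a weak realization in $\mathcal K$, in which each mark is the midpoint of a projection of a region of the solution.*

*Proof.* Replace each $x$-mark by the two $x$-symbols of a new variable, and append the $y$-symbols of this variable to the end of the $y$-order. Treat $y$-marks symmetrically. Each new variable is apart from all others.

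Give two variables that are apart the relations that hold between rectangles whose sides are ordered as prescribed. For a test $(A,q)$, the relation of $A$ to $q$ is the label, and that of $q$ to $A$ is $\{O\}$.

(a) Extend the realization by choosing small regions for the new variables. If connected regions $a,b$ have disjoint projections on some axis, then $a$ lies in one row or one column of the tiles of $b$. Hence $\mathsf{dir}(a,b)=\mathsf{dir}(\mathcal M(a),\mathcal M(b))$, and all constraints hold.

(b) A solution satisfies both orders with $\le$. For pairs that are apart, this is Proposition 1(a). For tests, it holds because each label meets all three rows and all three columns. Give each mark the midpoint of the interval that replaced it. All inequalities involving a mark then become strict. □

We follow two conventions when constructing layouts.

First, each order is a concatenation of segments called *strips*, and the two symbols of a variable lie in the same strip. Variables in different $x$-strips or different $y$-strips are therefore apart. The contents of a strip can be translated along its axis without affecting any test. So, to find a realization, it suffices to satisfy the tests and the order within each strip.

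Second, to put a side or a probe *just left of* a mark means to insert its symbol, or its two symbols, immediately before the mark in the current order. *Just right of*, *just above* and *just below* are analogous. Later insertions are thus closer to the mark. The resulting order holds if we choose these items in order of creation, each sufficiently close to its mark.

## 4.2 Tests and Bends

For a convex region $A$, let

$$U(A)=A^\circ+[0,\infty)\times(-\infty,0].$$

This set is convex, and it is closed under moving east or south. Call a point $P\notin A$ *exposed* if the rays from $P$ to the east and to the south both meet $A^\circ$. The exposed points form an open set.

**Lemma 6.** *Let $A$ be a convex region and $P$ a point.*

(a) *If $\mathsf{dir}(A,q)=\mathsf{IN}$ and $q$ lies strictly northwest of $P$, then $P\in U(A)$. If $\mathsf{dir}(A,q)=\mathsf{OUT}$ and $q$ lies strictly southeast of $P$, then $P\notin U(A)$.*

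(b) *For all regions $q$ in a sufficiently small neighbourhood of $P$, we have $\mathsf{dir}(A,q)=\mathsf{IN}$ if $P\in A^\circ$, and $\mathsf{dir}(A,q)=\mathsf{OUT}$ if $P$ is exposed.*

*Proof.* (a) In the first case $A^\circ$ meets $\mathcal M(q)$, so it has a point northwest of $P$. In the second case, a point of $A^\circ$ weakly northwest of $P$ would lie in the missed tile $NW(q)$.

(b) The first claim is clear. Suppose $P$ is exposed. For $q$ close to $P$, the two rays show that $A$ hits the five tiles of $\mathsf{OUT}$. Choose $\nu$ with $\langle\nu,P\rangle>\max_A\langle\nu,\cdot\rangle$. The rays force $\nu_x<0<\nu_y$. So the minimum of $\langle\nu,\cdot\rangle$ on the other four tiles is attained at the $SE$ corner of $\mathcal M(q)$. This corner is close to $P$, so these tiles are missed. □

**Definition 10** (bend). Let $\alpha_1<\alpha_2<\alpha_3$ be $x$-marks, let $h_1<h_2<h_3$ be $y$-marks, and write $P_r=(\alpha_r,h_r)$. A *bend* on $(\alpha,h)$ consists of a variable $A$ and three probes $q_1,q_2,q_3$.

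- For $r=1,3$, the probe $q_r$ is just left of $\alpha_r$ and just above $h_r$, and $(A,q_r)$ is labelled $\mathsf{IN}$.
- The probe $q_2$ is just right of $\alpha_2$ and just below $h_2$, and $(A,q_2)$ is labelled $\mathsf{OUT}$.

A *reverse bend* is obtained by exchanging left with right, above with below, and $\mathsf{OUT}$ with $\mathsf{OUT}^*$.

**Lemma 7.** (a) *In a weak realization of a bend by convex regions, $\operatorname{slope}(P_1P_2)>\operatorname{slope}(P_2P_3)$. Equivalently, $\rho(\alpha)<\rho(h)$.*

(b) *Suppose $\operatorname{slope}(P_1P_2)>\sigma>\operatorname{slope}(P_2P_3)$, where $\sigma$ is an $NW$-slope of a convex region $K$. Then there is $A\in\mathrm{Hom}(K)$ for which the three tests hold whenever each $q_r$ is sufficiently close to $P_r$. Moreover, $\mathcal M(A)^\circ$ can be made to contain any given bounded set.*

*For reverse bends the same holds with the inequalities reversed and with $SE$-slopes.*

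*Proof.* (a) By Lemma 6(a), $U(A)$ contains $P_1$ and $P_3$ but not $P_2$. It contains every point on or below the segment $P_1P_3$, so $P_2$ is strictly above that segment.

(b) Some line $\ell$ of slope $\sigma$ passes strictly below $P_2$ and strictly above $P_1$ and $P_3$. Take $z\in\ell$, let $w$ be the boundary point of $K$ in Definition 3, and set $A_\lambda=z+\lambda(K-w)$.

The sets $A_\lambda^\circ$ increase with $\lambda$. Their union is an open convex cone whose only supporting line at its apex $z$ is $\ell$. It is therefore the open half-plane below $\ell$. This half-plane contains $P_1$, $P_3$, a point due east of $P_2$, and a point due south of $P_2$. So for large $\lambda$ we have $P_1,P_3\in A_\lambda^\circ$, and $P_2$ is exposed. Lemma 6(b) now gives the tests. The last claim holds because both projections of the half-plane are all of $\mathbb R$.

A half-turn gives the statements for reverse bends. □

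# 5 Consistency over Convex Regions

## 5.1 Opposite Corners

A bend gives a lower bound on $\rho(h)$, and a reverse bend gives an upper bound. Together they compare two ratios.

**Lemma 8.** *Let $\mathcal K$ be a class of convex regions closed under homotheties. Suppose every $\sigma>0$ is an $NW$-slope of some member and an $SE$-slope of some member. Then $\mathrm{CDC}(\mathcal K)$ is $\exists\mathbb R$-hard.*

*Proof.* Given a ratio system, we build a layout. There are two $x$-strips, whose marks are the two sequences of unknowns. For each condition $\rho(\alpha)<\rho(\beta)$ in turn, create a $y$-strip with marks $h_1<h_2<h_3$. Add a bend on $(\alpha,h)$ with variable $A$, and a reverse bend on $(\beta,h)$ with variable $A'$.

Insert the $x$-symbols of $A$ at the two ends of the strip of $\alpha$, and those of $A'$ at the two ends of the strip of $\beta$. The new $y$-strip begins with $y^-(A'),y^-(A)$ and ends with $y^+(A),y^+(A')$. Two variables share both strips only if they belong to the same bend, and the probes of a bend are apart. So this is a layout.

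In a weak realization, Lemma 7(a) gives $\rho(\alpha)<\rho(h)<\rho(\beta)$ for every condition. Hence the $x$-marks solve the system.

Conversely, give the $x$-marks the values of a solution. For each condition in turn, choose $h$ with $\rho(\alpha)<\rho(h)<\rho(\beta)$. All positive slopes are available, so Lemma 7(b) provides $A$ and then $A'$ in $\mathcal K$, each large enough to respect the prescribed orders. Then choose the probes. This gives a realization.

The result follows from Lemma 5 and Corollary 1. □

The triangle with vertices $(0,0),(1,0),(1,\sigma)$ cuts only $NW$ and has $NW$-slope $\sigma$. Its image under a half-turn cuts only $SE$ and has $SE$-slope $\sigma$. So Lemma 8 applies to $\mathrm{Conv}(C)$ when $NW,SE\in C$, and the other pair of opposite corners follows by reflection. With Lemma 2, we have

**Theorem 2.** *If $C$ contains two opposite corners, then $\mathrm{CDC}(\mathrm{Conv}(C))$ is $\exists\mathbb R$-complete. In particular, consistency of complete basic CDC networks over convex regions is $\exists\mathbb R$-complete.*

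Every convex region has a boundary point with a unique supporting line, and a rotation gives the outer normal there any direction. Hence

**Corollary 2.** *For every convex region $K$, $\mathrm{CDC}(\mathrm{Sim}(K))$ is $\exists\mathbb R$-hard. It is $\exists\mathbb R$-complete if $K$ is semialgebraic.*

## 5.2 The Size of Convex Solutions

The *order type* of a sequence of points records the orientations of its triples. Goodman, Pollack and Sturmfels [5] proved that there are sets of $m$ points, no three collinear, such that every integer point set of the same order type has a coordinate of absolute value $2^{2^{\Omega(m)}}$.

**Theorem 3.** *For infinitely many $n$ there is a network on $n$ variables that has a solution by convex polygons with integer vertices, and in which every such solution has a coordinate of absolute value $2^{2^{\Omega(n^{1/3})}}$.*

*Proof.* Take such a point set, rotate it so that its $x$-coordinates are distinct, and number it from left to right. Form the chain system that describes all its triples, convert it to a ratio system, and apply the construction of Lemma 8. The network has $n=\Theta(m^3)$ variables.

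All conditions in the construction of a solution are open. So we may use rational marks and slopes, rational copies of the triangles above, and small rational squares. Scaling gives an integer solution.

In any integer solution, the marks $x_i,y_i$ are multiples of $\frac12$ by Lemma 5(b). The integer points $(2x_i,2y_i)$ have the given order type, and the bound follows. □

# 6 Stretched Copies of a Fixed Shape

Lemma 8 does not apply to a shape that cuts only one corner, such as a right triangle with axis-parallel legs. Its stretched copies even lie in a tractable class of Theorem 1. However, a stretched copy is determined by its mbr, and this gives another way to compare ratios. It works for small ratios, so we first reduce to that case.

**Lemma 9.** *A ratio system can be transformed in polynomial time into an equisolvable one with the following property: if it is solvable, then for every $\tau>0$ it has a solution in which all ratios occurring in its conditions are less than $\tau$.*

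*Proof.* For each condition $\rho(\alpha)<\rho(\beta)$ in turn, insert a new unknown $\alpha_0$ immediately after $\alpha_1$, and a new unknown $\beta_0$ immediately after $\beta_1$. Replace the condition by

$$\rho(\alpha_1,\alpha_0,\alpha_3)<\rho(\beta_1,\beta_0,\beta_3),\qquad \rho(\beta_1,\beta_0,\beta_2)<\rho(\alpha_1,\alpha_0,\alpha_2).$$

Together these say that

$$\frac{\alpha_2-\alpha_1}{\beta_2-\beta_1}<\frac{\alpha_0-\alpha_1}{\beta_0-\beta_1}<\frac{\alpha_3-\alpha_1}{\beta_3-\beta_1}.\tag{2}$$

The inequality between the outer terms is equivalent to $\rho(\alpha)<\rho(\beta)$. When it holds, we can satisfy (2) with $\alpha_0-\alpha_1$ and $\beta_0-\beta_1$ arbitrarily small. □

**Lemma 10.** *If a convex region $K$ is not a rectangle, then $\mathrm{CDC}(\mathrm{Str}(K))$ is $\exists\mathbb R$-hard.*

*Proof.* We may assume that $K$ cuts $NW$ and that $\mathcal M(K)=[0,1]^2$. The function $\varphi(t)=\max\{y:(t,y)\in K\}$ is concave, has maximum $1$, and has $\varphi(0)<1$. So it is strictly increasing on $[0,\tau]$, where $\tau>0$ is the least point with $\varphi(\tau)=1$.

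Take a ratio system as produced by Lemma 9. Again there are two $x$-strips whose marks are the two sequences. For each condition $\rho(\alpha)<\rho(\beta)$, create a test $(A,q)$ labelled $\mathsf{OUT}$ and a test $(A',q')$ labelled $\mathsf{IN}$. They lie in a new $y$-strip with one mark $h$, ordered as

$$y^-(A')<y^-(A)<y^\pm(q)<h<y^\pm(q')<y^+(A')<y^+(A).$$

Put $x^-(A)$ and $x^+(A)$ just left of $\alpha_1$ and $\alpha_3$, and put $q$ just right of $\alpha_2$. Put $x^-(A')$ and $x^+(A')$ just right of $\beta_1$ and $\beta_3$, and put $q'$ just left of $\beta_2$. Only the two variables of a test share both strips, so this is a layout.

Consider a weak realization in $\mathrm{Str}(K)$. Let $(t,s)$ be the image of $(\alpha_2,h)$ under the stretching that maps $A$ to $K$. Let $(t',s')$ be the image of $(\beta_2,h)$ under the stretching that maps $A'$ to $K$. Thus $t=\rho(x^-(A),\alpha_2,x^+(A))$, and similarly for the other three numbers. Monotonicity of $\rho$ gives

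$$\rho(\alpha)<t,\qquad t'<\rho(\beta),\qquad s\le s'.$$

By Lemma 6(a), $(t',s')\in U(K)$ and $(t,s)\notin U(K)$. Since $s\le s'$, this forces $t<t'$. Hence $\rho(\alpha)<\rho(\beta)$.

Conversely, take a solution with all ratios below $\tau$. For each condition in turn, let $t=\rho(\alpha)$ and $t'=\rho(\beta)$. Choose

$$\varphi(t)<s<s'<\varphi(t')\qquad\text{with }(t',s')\in K^\circ .$$

The point $(t,s)$ is exposed. Indeed, it is not in $K$, and its southward ray meets $K^\circ$ because $0<t<1$. The line $y=s$ meets $K^\circ$ because $0<s<1$, and it does so only to the right of $t$, because $\varphi<s$ on $[0,t]$.

Let $A$ and $A'$ be the stretched copies of $K$ with mbrs

$$[\alpha_1,\alpha_3]\times[h-s,h-s+1]\quad\text{and}\quad[\beta_1,\beta_3]\times[h-s',h-s'+1].$$

Move $A$ slightly to the left and $A'$ slightly to the right. The point $(\alpha_2,h)$ remains exposed for $A$, and $(\beta_2,h)$ remains interior to $A'$. Lemma 6(b) provides the probes, so the layout has a realization. Lemma 5 and Corollary 1 complete the proof. □

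Combining this with Lemma 2, and with Theorem 1 for $C=\varnothing$, we have

**Theorem 4.** *Let $K$ be a semialgebraic convex region. Then $\mathrm{CDC}(\mathrm{Str}(K))$ can be decided in $O(n^3)$ time if $K$ is an axis-parallel rectangle, and is $\exists\mathbb R$-complete otherwise.*

# 7 Homothetic Copies of a Fixed Shape

Homothetic copies of $K$ have the same slopes as $K$. We show that the number of slopes at a corner determines the complexity.

## 7.1 Polygons

For polygons, separating directions can be chosen from a finite set, after which the constraints are linear. A similar use of linear programming appears in [11]. Here Lemma 1 may leave no choice at all.

**Lemma 11.** *Let $K$ be a convex polygon with algebraic vertices. Then $\mathrm{CDC}(\mathrm{Hom}(K))$ is in NP. It is in P if $K$ has at most one slope at each corner.*

*Proof.* Write $a_i=u_i+\lambda_iK$ with $\lambda_i>0$. Let $V$ consist of the four unit axis vectors and the outer unit normals of the edges of $K$.

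The region $a_i$ misses a tile $T=\chi(a_j)$ if and only if $0\notin(a_i-T)^\circ$. The edges of the polyhedron $a_i-T$ have outer normals in $V$. So $a_i$ misses $T$ if and only if some $\nu\in V$ separates them, that is,

$$\langle\nu,u_i\rangle+\lambda_i\max_K\langle\nu,\cdot\rangle\ \le\ \inf_{T}\langle\nu,\cdot\rangle .\tag{3}$$

For fixed $\nu$ and $\chi$, the right side is either $-\infty$ or a fixed linear form in $(u_j,\lambda_j)$.

For $\chi\in\delta_{ij}$, require that (3) fail for all $\nu\in V$. For $\chi\notin\delta_{ij}$, guess one $\nu\in V$ and require (3), rejecting if its right side is $-\infty$. The result is a homogeneous system of strict and non-strict linear inequalities, so each condition "$>0$" may be replaced by "$\ge1$". Its coefficients come from a fixed finite set of algebraic numbers. Linear programs over a fixed real algebraic number field can be solved in polynomial time [1]. This proves membership in NP.

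Now suppose $K$ has at most one slope at each corner. If the row or column of $\chi$ has no member of $\delta_{ij}$, then $\delta_{ij}$ shows on which side of it $a_i$ lies. The corresponding axis vector separates in every solution. If $\chi$ is a notch, then Lemma 1 confines $\nu$ to an open quadrant that can be read off from $\delta_{ij}$. This quadrant contains at most one member of $V$, and we reject if it contains none. So no guessing is needed. □

## 7.2 Slope Systems

**Definition 11** (slope system). A *slope system* has positive real unknowns, *linear conditions* $S<S'$, and *slope conditions* $S_1/T_1>S_2/T_2$. Each capital letter stands for a nonempty sum of unknowns, with repetitions allowed. A solution is *$K$-good* if, for each slope condition, some $NW$-slope of $K$ lies strictly between its two sides.

**Lemma 12.** *Let $K$ be a convex region whose mbr is a square. From a slope system one can compute in polynomial time a network such that*

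- *if the network has a solution in $\mathrm{Hom}(K)$, then the system has a solution;*
- *if the system has a $K$-good solution, then the network has a solution in $\mathrm{Hom}(K)$.*

*Proof.* We build a layout and apply Lemma 5. A *block* is a set of marks with a strip of its own. A *gap* $g$ is a pair of marks of one block, and $|g|$ is their distance. For a region $r\in\mathrm{Hom}(K)$, write $|r|$ for the side length of its square mbr.

*Comparing gaps.* Let $g,g'$ be gaps of different blocks, not both on the $y$-axis. To impose $|g|<|g'|$, create a variable $r$ whose two sides on the axis of $g$ are just outside $g$. Create also a variable $r'$ whose two sides on the axis of $g'$ are just inside $g'$.

- If both gaps are on the $x$-axis, put the $y$-symbols of $r$ and $r'$ in a new strip, with $r$ nested inside $r'$.
- If the gaps are on different axes, put the remaining symbols of $r$ in one new strip and those of $r'$ in another. These strips are on different axes. Add a variable $r''$ that lies in both, with $r$ nested inside $r''$ in the first and $r''$ nested inside $r'$ in the second.

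None of these variables shares both strips with any other variable. In a weak realization, $|g|<|r|\le|r'|<|g'|$. Conversely, if $|g|<|g'|$, then any sufficiently close placement of the sides gives $|r|<|r'|$. The nestings can then be realized by translations within the new strips, taking $|r|<|r''|<|r'|$ in the second case.

*Comparing a gap with a sum.* For each unknown $z$, create an $x$-block with one gap $g_z$, whose length represents $z$. To impose $|g|<z_1+\dots+z_k$, create an $x$-block with $k$ consecutive gaps. Require the $i$th to be shorter than $g_{z_i}$, and require $g$ to be shorter than the gap between the extreme marks. The new marks can be chosen to meet these requirements exactly when $|g|<z_1+\dots+z_k$. The reverse inequality is imposed in the same way.

*The conditions.* For $S<S'$, create an $x$-block with one gap $g$ and impose $S<|g|<S'$. For $S_1/T_1>S_2/T_2$, create an $x$-block with consecutive gaps $g_1,g_2$ and a $y$-block with consecutive gaps $f_1,f_2$. Add a bend on these two blocks, with the symbols of its variable $A$ at the ends of both strips. Impose

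$$|f_1|<S_1,\qquad |g_1|>T_1,\qquad |f_2|>S_2,\qquad |g_2|<T_2 .\tag{4}$$

In a weak realization the linear conditions hold, and Lemma 7(a) gives

$$S_1/T_1>|f_1|/|g_1|>|f_2|/|g_2|>S_2/T_2 .$$

So the system is solvable. Conversely, given a $K$-good solution, satisfy (4) so closely that an $NW$-slope of $K$ still lies strictly between $|f_1|/|g_1|$ and $|f_2|/|g_2|$. Lemma 7(b) realizes the bends, and the comparisons are realized as above. □

## 7.3 The Trichotomy

A stretching makes the mbr of $K$ a square. It leaves the problem $\mathrm{CDC}(\mathrm{Hom}(K))$ unchanged and multiplies all slopes by one positive constant. So Lemma 12 may be used for any convex $K$. By reflection, we take the corner in the next two lemmas to be $NW$.

**Lemma 13.** *If a convex region $K$ has two different slopes at one corner, then $\mathrm{CDC}(\mathrm{Hom}(K))$ is NP-hard.*

*Proof.* Let $\sigma_1>\sigma_2$ be $NW$-slopes. Fix vectors $u_1,\dots,u_4$ with positive integer coordinates such that

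$$\operatorname{slope}(u_1)>\sigma_1>\operatorname{slope}(u_2)>\operatorname{slope}(u_3)>\sigma_2>\operatorname{slope}(u_4).$$

For a positive integer $M$ and unknowns $p,q$, the inequality

$$\operatorname{slope}(p\,u_1+Mq\,u_3)>\operatorname{slope}(Mp\,u_2+q\,u_4)\tag{5}$$

is a slope condition. Put $D_{ij}=\det(u_j,u_i)$, which is positive for $i<j$. Then (5) is equivalent to

$$MD_{12}\,p^2+MD_{34}\,q^2+(D_{14}-M^2D_{23})\,pq>0 .$$

Fix $M$ with $M^2D_{23}>6M(D_{12}+D_{34})+D_{14}$. Dividing by $pq$ shows that (5) fails whenever $\frac16\le p/q\le6$. On the other hand, if $q/p$ is small enough, then (5) holds with $\sigma_1$ between its sides. If $p/q$ is small enough, it holds with $\sigma_2$ between its sides.

We reduce from 3-SAT. Introduce an unknown $e$ and an unknown $z_l$ for each literal $l$. Impose

- $z_l<2e$ for each literal $l$;
- $e<z_{l_1}+z_{l_2}+z_{l_3}$ for each clause $l_1\vee l_2\vee l_3$;
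- condition (5) with $(p,q)=(z_v,z_{\neg v})$ for each propositional variable $v$.

The integers in (5) depend only on $K$, so the system has polynomial size.

In a solution, every clause has a literal with $z_l>e/3$. Two complementary literals cannot both have this property, since their ratio would lie between $\frac16$ and $6$. So the formula is satisfiable. Conversely, given a satisfying assignment, set $e=2$, set $z_l=3$ for true literals, and set $z_l=\varepsilon$ for false ones. For small $\varepsilon>0$ this is a $K$-good solution. Lemma 12 completes the reduction. □

**Lemma 14.** *If the slopes of a convex region $K$ at one corner include a nonempty open interval, then $\mathrm{CDC}(\mathrm{Hom}(K))$ is $\exists\mathbb R$-hard.*

*Proof.* Let $J$ be such an interval of $NW$-slopes. Given a chain system, take the differences $x_{i+1}-x_i$ and $y_{i+1}-y_i$ as positive unknowns. For $i<j<k$, the point $p_j$ is above $p_ip_k$ when $\operatorname{slope}(p_ip_j)>\operatorname{slope}(p_jp_k)$, and below it when the reverse holds. Both are slope conditions.

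A solution of this slope system solves the chain system. Conversely, by Lemma 3, a solvable chain system has a solution with all slopes in $J$. This gives a $K$-good solution. Now apply Lemma 12. □

**Theorem 5.** *Let $K$ be a semialgebraic convex region. Then $\mathrm{CDC}(\mathrm{Hom}(K))$ is*

1. *in P if $K$ is a polygon with at most one oblique edge facing each corner;*
2. *NP-complete if $K$ is any other polygon;*
3. *$\exists\mathbb R$-complete if $K$ is not a polygon.*

*Proof.* A semialgebraic polygon has algebraic vertices, so the first two cases follow from Lemmas 11 and 13.

Suppose $K$ is not a polygon. A concave or convex function whose derivative, where it exists, takes only finitely many values is piecewise linear. Applying this to the upper and lower boundaries of $K$, we see that $K$ has infinitely many slopes at some corner. These slopes form a semialgebraic subset of $\mathbb R$, which therefore contains an open interval. Lemmas 2 and 14 give the third case. □

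**Example 1.** Let $K$ be a regular $k$-gon standing on a side. Its outer normals make angles $-90^\circ+360^\circ j/k$ with the $x$-axis. For $k\in\{3,4,5,6,8\}$, each open quadrant contains at most one normal, and the problem is in P. For $k=7$ and $k\ge9$ there are at least five oblique normals, and the problem is NP-complete. For disks it is $\exists\mathbb R$-complete.

# 8 Conclusion

This paper determined how convexity and prescribed convex shapes affect consistency checking for complete basic CDC networks. The canonical solutions of [17] can be made convex, after a check of the individual constraints, when no two opposite corners may be cut. Once opposite corners are allowed, the networks can express stretchability. For a fixed semialgebraic convex shape, we classified the problem under similarities, stretchings and homotheties.

Several questions remain. Our constructions need regions of different sizes, so they do not cover translates of a fixed shape. They also leave open the case of non-convex shapes. For a convex region that is neither a polygon nor semialgebraic, Lemma 13 gives NP-hardness over its homothetic copies, but we do not know the exact complexity in general. Finally, we do not know whether the exponent $n^{1/3}$ in Theorem 3 is optimal.

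# References

[1] P. A. Beling. Exact algorithms for linear programming over algebraic extensions. *Algorithmica* 31, 2001.

[2] B. Bukh, J. Matoušek and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics* 182, 2011.

[3] A. G. Cohn, S. Li, W. Liu and J. Renz. Reasoning about topological and cardinal direction relations between 2-dimensional spatial objects. *Journal of Artificial Intelligence Research* 51:493–532, 2014.

[4] E. Davis, N. M. Gotts and A. G. Cohn. Constraint networks of topological relations and convexity. *Constraints* 4, 1999.

[5] J. E. Goodman, R. Pollack and B. Sturmfels. Coordinate representation of order types requires exponential storage. In *Proc. STOC*, 1989.

[6] R. K. Goyal and M. J. Egenhofer. The direction-relation matrix: A representation for direction relations between extended spatial objects. *UCGIS Annual Assembly and Summer Retreat*, 1997.

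[7] R. J. Kang and T. Müller. Sphere and dot product representations of graphs. *Discrete & Computational Geometry* 47, 2012.

[8] W. Liu and S. Li. Reasoning about cardinal directions between extended objects: The NP-hardness result. *Artificial Intelligence* 175:2155–2169, 2011.

[9] J. Matoušek. Intersection graphs of segments and $\exists\mathbb R$. arXiv:1406.2636, 2014.

[10] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, 1988.

[11] T. Müller, E. J. van Leeuwen and J. van Leeuwen. Integer representations of convex polygon intersection graphs. *SIAM Journal on Discrete Mathematics* 27, 2013.

[12] I. Navarrete, A. Morales, G. Sciavicco and M. A. Cardenas-Viedma. Spatial reasoning with rectangular cardinal relations. *Annals of Mathematics and Artificial Intelligence* 67, 2013.

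[13] M. Schaefer. Complexity of some geometric and topological problems. In *Graph Drawing 2009*, LNCS 5849, 2010.

[14] S. Schockaert and S. Li. Realizing RCC8 networks using convex regions. *Artificial Intelligence* 218, 2015.

[15] P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, 1991.

[16] S. Skiadopoulos and M. Koubarakis. On the consistency of cardinal direction constraints. *Artificial Intelligence* 163, 2005.

[17] X. Zhang, W. Liu, S. Li and M. Ying. Reasoning about cardinal directions between extended objects. arXiv:0909.0138, 2009. Journal version in *Artificial Intelligence* 174, 2010. Statement numbers refer to the arXiv version.
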